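# Coordinated Replenishment and Assortment Customization: Profit Guarantees Against a Slightly Smaller Market

Claude

*Autonomous unpublished manuscript*

We study a retailer that replenishes a capacitated warehouse and customizes the assortment shown to each customer in order to maximize expected profit. Arrivals are independent across periods and may be nonstationary, and each customer type follows its own random utility model. We allow lead times, perishability and per-unit purchase, holding and disposal costs, provided that selling a unit sooner is never worse. The capacity applies to units on hand plus units on order. Unless $NP\subseteq BPP$, the optimal profit with $n$ products cannot be approximated within $n^{1-\eta}$ for any $\eta>0$. We show that this obstruction disappears when the benchmark has slightly fewer customers. For every $\epsilon\in(0,1)$, an efficient policy earns at least a fraction $\epsilon^2/(8\kappa+3)$ of the optimal profit in the market whose arrival probabilities are multiplied by $1-\epsilon$. Here $\kappa$ measures the correlation within consideration sets, and $\kappa\le3$ under the multinomial logit model. The fraction does not depend on the margins, capacity or horizon, and it depends on the products and customer types only through $\kappa$. The order $\epsilon^2$ is tight relative to our linear programming bound. Under the same complexity assumption, no efficient algorithm can guarantee more than order $\epsilon$. The proof rests on a tail bound for the time that a unit waits to be sold while other units compete for its customers.

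## 1. Introduction

An online grocer pays for every unit that it stocks and keeps only a small part of the price when the unit sells. At a margin of five percent, one spoiled unit cancels the gain from nineteen sales. A unit that stays on the shelf also takes up space that the next delivery needs. The grocer manages these risks by choosing what to order and which products to show to each customer.

Bai et al. (2025) introduce a model that coordinates these two decisions, and they give guarantees for the revenue from a single stocking decision. They point out that profit has terms of both signs, and they handle it with a heuristic. They also observe that successive selling horizons can be treated separately in their model. This separation is lost when orders take time to arrive or leftover units cannot be removed freely. Moreover, revenue guarantees say little about profit. At a margin of five percent, a policy that pays for the optimal stock and collects ninety percent of the optimal revenue loses money.

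In this paper, we study the profit objective directly, with repeated replenishment. Let $\mathsf{opt}(\theta)$ be the optimal expected profit when all arrival probabilities are multiplied by $\theta$. Our policy runs in the actual market, and we compare it with $\mathsf{opt}(1-\epsilon)$.

**Technical Contributions:** Our results assume independent arrivals, random utility choice, a capacity on units on hand plus on order, and per-unit payoffs under which an earlier sale is never worse.

*Profit Guarantee.* We give an efficient policy that earns at least $\frac{\epsilon^2}{8\kappa+3}\,\mathsf{opt}(1-\epsilon)$, where $\kappa$ is an index of the choice model. Under the multinomial logit model, the fraction is $\epsilon^2/27$, however thin the margins are. The index is also bounded for independent consideration sets, preference lists of bounded length and mixed logit models with bounded heterogeneity. For these models, we obtain an ordinary constant-factor approximation on all instances where, say, losing a tenth of the customers costs at most half of the optimal profit. The policy uses only $\kappa$ and the purchase probability of each product when it is offered alone.

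*Waiting Times.* When margins are thin, we must preserve a very small probability that a unit goes unsold. We show that if the expected competition for a customer, given that she wants a particular unit, is at most $\epsilon^2/8$, then every unit sells at least as fast as it would alone in a market with a fraction $1-\epsilon$ of the customers. The result allows any time-varying pattern of overlap among the units and any rule for deciding which competing unit gets the sale.

*Limits.* Unless $NP\subseteq BPP$, no efficient algorithm guarantees $n^{\eta-1}\,\mathsf{opt}(1)$, and for small $\epsilon$ none guarantees $260\,\epsilon\,\mathsf{opt}(1-\epsilon)$. We attain order $\epsilon$ for fixed $\kappa$ when there is a single stocking decision, the margins are bounded away from zero and the arrival probability per period is at most $1/2$. With unrestricted margins, we show that order $\epsilon^2$ is tight relative to our linear program.

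*Revenue with Replenishment.* For revenue, we can compete with $\mathsf{opt}(1)$ itself. We obtain an $\Omega(1/\kappa)$-approximation when units can be discarded freely. When they cannot, we obtain an $\Omega(1/(\kappa\log^2(4H)))$-approximation, where $H$ is the number of ordering periods, provided that the arrival probability per period is at most $1/2$.

*Positioning Our Work.* To our knowledge, this is the first multiplicative profit guarantee for coordinated stocking and customization that does not depend on the margins, even for a single stocking decision. Our constants are small, and we do not improve the known constants for single-horizon revenue.

**Related Literature:** For revenue from one stocking decision under the multinomial logit model, Bai et al. (2025) obtain the factor $\frac14(1-\frac1e)$, and Sun et al. (2024) improve it to nearly $\frac12(1-\frac1e)$. Under general substitutable choice, Feldman et al. (2026) obtain $0.486$ times the factor available for a static customization problem. These guarantees do not cover purchase costs or replenishment.

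Profit maximization with stockout-based substitution goes back to Mahajan and van Ryzin (2001). Zhang et al. (2025) and Mouchtaki et al. (2026) give additive gaps of order about $\sqrt{nT}$ over $T$ periods, without customization. These bounds are strong when demand per product is large, but they can exceed the optimal profit when margins are thin or products sell slowly. Martínez-de-Albéniz and Kunnumkal (2022) incorporate replenishment through an approximate formulation.

Feige et al. (2013) study the inapproximability of coverage minus cost and give guarantees that depend on the margin of the solution. Our hardness reduction is of this known kind. Comparing against a benchmark with fewer resources follows Bulow and Klemperer (1996) and Kalyanasundaram and Pruhs (2000).

Our linear program ties sales to the expected availability in each period, as in Adelman (2007) and Papadimitriou et al. (2021). Our waiting time proof borrows from delay sequences in packet routing (Leighton et al. 1994) and from the counting of witness trees (Moser and Tardos 2010). The new ingredient is a family of artificial flags that compensates for overlapping demand. Our tightness example is a version of the tree recursion of Derrida and Retaux (2014), which also describes parking on trees (Goldschmidt and Przykucki 2019).

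**Organization:** Section 2 formulates the problem. Section 3 gives the surrogate, the policy and the main results. Section 4 proves the waiting time bound, and Section 5 derives the profit guarantee. Section 6 treats bounded margins and revenue. Section 7 concludes.

## 2. Problem Formulation

The products are $\mathcal N=\{1,\dots,n\}$, the customer types are $\mathcal M=\{1,\dots,m\}$ and the periods are $1,\dots,T$. In period $t$, a customer of type $j$ arrives with probability $\lambda_{jt}$, and nobody arrives with the remaining probability. A customer draws a ranking of the products and the no-purchase option from a distribution that depends on her type. Arrivals and rankings are independent across periods.

The *consideration set* $C_j$ of a customer of type $j$ is the random set of products that she ranks above no purchase. The firm sees her type but not her ranking. She buys her favorite offered product in $C_j$, if there is one. Every random utility model has this form. We write $p_{ij}=\mathbb P\{i\in C_j\}$.

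Supply is described by a finite set $\mathcal A$ of *options*. Any number of units of option $a$ can be ordered at the start of period $o_a$. They are units of product $i_a$, and they can be sold in periods $b_a,\dots,e_a$, where $o_a\le b_a\le e_a\le T$. Each option specifies the periods at the end of which its units may be discarded. These include $e_a$, when all of its remaining units are discarded.

A unit yields the net payoff $R_{at}$ if it is sold in period $t$, and $Q_{at}$ if it is discarded in period $t$. Payoffs can have either sign. We assume that, over $o_a\le t\le e_a$,

$$R_{at}\text{ is nonincreasing in }t\qquad\text{and}\qquad Q_{at}\le R_{at}.\tag{1}$$

This assumption accommodates constant or declining prices, linear purchase and holding costs, salvage values and disposal fees.

The firm starts with no inventory. A unit is *held* from the time it is ordered until it is sold or discarded, and at most $K$ units can be held at any time. In each period, the firm first places orders. It then offers the arriving customer a set of products that have a unit available for sale, and it serves a purchase with any such unit. Lastly, it discards units. All decisions can be adaptive.

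We let $\mathsf{opt}(\theta)$ be the optimal total expected payoff when each $\lambda_{jt}$ is replaced by $\theta\lambda_{jt}$. An algorithm is *efficient* if its running time is polynomial in the input size and $K$.

The *basic model* has one option per product, with $o_a=b_a=1$, $e_a=T$ and discards only in period $T$. A unit of product $i$ yields $r_i-\sigma_i$ if sold and $-\sigma_i$ otherwise, where $r_i,\sigma_i\ge0$. With $\sigma_i=0$, this is the problem of Bai et al. (2025) under random utility choice. With $K=nT$, the capacity is irrelevant and we obtain their profit variant.

We define the *interference index* $\kappa$ as the smallest number, at least one, such that

$$\sum_{k\in\mathcal N}\xi_k\,\mathbb P\{i\in C_j,\ k\in C_j\}\le\kappa\,p_{ij}\tag{2}$$

for all $i$, $j$ and all $\boldsymbol\xi\in[0,1]^n$ with $\sum_k\xi_kp_{kj}\le1$. In words, suppose that a random assortment contains at most one considered product on average. Then it contains at most $\kappa$ on average given that product $i$ is considered. Any upper bound on $\kappa$ can be used in its place throughout.

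**Lemma 2.1 (Interference Index)** *We have the following bounds.*

*(a) Under the multinomial logit model, $\kappa\le3$.*

*(b) If products enter each consideration set independently, then $\kappa\le2$.*

*(c) If consideration sets have at most $q\ge1$ products, then $\kappa\le q$.*

*(d) Suppose that each type is a mixture of multinomial logit models, and that the purchase probability of each product offered alone has a coefficient of variation of at most $\nu$ over the mixture. Then $\kappa\le3+2\nu^2$.*

*Proof:* If $\mathbb P\{i,k\in C_j\}\le\gamma\,p_{ij}p_{kj}$ for all $k\ne i$, then the left side of (2) is at most $(1+\gamma)\,p_{ij}$. Taking $\gamma=1$ gives (b). With preference weights $v_{ij}$, inclusion and exclusion gives

$$\mathbb P\{i,k\in C_j\}=p_{ij}+p_{kj}-\frac{v_{ij}+v_{kj}}{1+v_{ij}+v_{kj}}=p_{ij}p_{kj}\Big(1+\frac1{1+v_{ij}+v_{kj}}\Big),$$

so we can take $\gamma=2$ in (a). Averaging over the mixture and using the Cauchy–Schwarz inequality gives $\gamma=2(1+\nu^2)$ in (d). For (c), the left side of (2) is at most $\mathbb E\{|C_j|\,\mathbf 1(i\in C_j)\}\le q\,p_{ij}$. ■

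## 3. Surrogate, Policy and Main Results

Our surrogate follows the inventory of each option over time. Let $x_{at}$ be the expected number of units of option $a$ held in period $t$ after ordering, and let $d_{at}$ be the expected number discarded in that period. Let $y_{ajt}$ be the probability of selling such a unit in period $t$ given that type $j$ arrives. Writing $p_{ajt}=p_{i_aj}\,\mathbf 1(b_a\le t\le e_a)$, we define

$$\begin{aligned}
\mathsf{lp}(\theta)=\max_{\boldsymbol x,\boldsymbol y,\boldsymbol d\ge0}\quad&\sum_{a}\sum_t\Big(\theta R_{at}\sum_j\lambda_{jt}\,y_{ajt}+Q_{at}\,d_{at}\Big)\\
\text{s.t.}\quad&x_{a,t+1}=x_{at}-\theta\sum_j\lambda_{jt}\,y_{ajt}-d_{at}&&\forall\,a,\ o_a\le t\le e_a,\\
&y_{ajt}\le p_{ajt}\,x_{at}&&\forall\,a,j,t,\\
&\sum_{a:\,i_a=i}y_{ajt}\le p_{ij},\qquad\sum_ay_{ajt}\le1,\qquad\sum_ax_{at}\le K&&\forall\,i,j,t.
\end{aligned}\tag{3}$$

All variables of option $a$ are zero outside $[o_a,e_a]$, and $d_{at}=0$ when discarding is not allowed.

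We use $\Pi_a$ to denote the contribution of option $a$ to the objective. Setting all variables of one option to zero preserves feasibility, so $\Pi_a\ge0$ for all $a$ at an optimal solution.

**Lemma 3.1 (Upper Bound)** *For all $\theta\in(0,1]$, we have $\mathsf{lp}(\theta)\ge\mathsf{opt}(\theta)$.*

*Proof:* Fix a policy and give the variables their stated meanings, with $y_{ajt}=0$ if $\lambda_{jt}=0$. The objective equals the expected profit, and the flow and capacity constraints hold by taking expectations. A sale of option $a$ requires that a unit is available and that $i_a\in C_j$. These events are independent, and the first has probability at most $x_{at}$, so $y_{ajt}\le p_{ajt}x_{at}$. The other constraints hold because a customer buys at most one unit, and only of a product that she considers. ■

Given a feasible solution to (3), and using the convention $0/0=0$, we define

$$\omega_{ajt}=\frac{y_{ajt}}{p_{ajt}\,x_{at}},\qquad h_{at}=\sum_j\lambda_{jt}\,p_{ajt}\,\omega_{ajt},\qquad S_{at}=\prod_{s<t}(1-\theta h_{as}).$$

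We view $\omega_{ajt}$ as the probability of showing a unit, and $S_{at}$ as its planned probability of remaining unsold until period $t$. For $\theta<1$, the flow constraint becomes

$$\frac{x_{at}}{S_{at}}-\frac{x_{a,t+1}}{S_{a,t+1}}=\frac{d_{at}}{S_{a,t+1}}.\tag{4}$$

**Replenishment and Customization Policy:**

- **(Initialization)** The input is a feasible solution to (3) with $\theta<1$ and a scale $\beta\in(0,1)$. Create $K$ potential units of each option $a$. Each such unit $w$ independently draws a deadline $D_w$. The deadline equals $t\in[o_a,e_a]$ with probability $\beta d_{at}/(KS_{a,t+1})$ and equals zero otherwise.
- **(Ordering)** In period $t$, go through the potential units with $o_a=t$ in a fixed order. Order a unit if its deadline is positive and fewer than $K$ units are held.
- **(Customization)** If type $j$ arrives, mark each unit of option $a$ independently with probability $\omega_{ajt}$. Offer the products that have a marked held unit, and serve a purchase with such a unit.
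- **(Discarding)** Discard an unsold unit at the end of its deadline period.

A unit inherits the notation of its option, so we write $o_w$, $h_{wt}$ and $S_{wt}$. By (4), a unit $w$ of option $a$ satisfies

$$\mathbb P\{D_w\ge t\}\,S_{wt}=\beta\,x_{at}/K\qquad\text{for }o_a\le t\le e_a.\tag{5}$$

Taking $t=o_a$ shows that the deadline distribution is well defined. The policy respects the capacity and the discarding rules on every sample path. The next theorem is our main result.

**Theorem 3.2 (Profit Guarantee)** *Let $\epsilon\in(0,1)$. Run the policy in the actual market, using an optimal solution to (3) with $\theta=1-\epsilon$ and the scale $\beta=\epsilon^2/(8\kappa+\epsilon^2)$. Its total expected profit is at least*

$$\frac{\epsilon^2}{8\kappa+3}\,\mathsf{lp}(1-\epsilon)\;\ge\;\frac{\epsilon^2}{8\kappa+3}\,\mathsf{opt}(1-\epsilon).$$

We prove the theorem in Sections 4 and 5. The next result shows that the smaller market in the benchmark is necessary, and that the fraction must vanish with $\epsilon$.

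**Theorem 3.3 (Complexity)** *Consider the basic model under multinomial logit choice with $T=1$, arrival probability $1/2$ and $\sigma_i\le r_i/2$. Unless $NP\subseteq BPP$, no efficient randomized algorithm guarantees an expected profit of*

*(a) $n^{\eta-1}\,\mathsf{opt}(1)$, for any fixed $\eta>0$, or*

*(b) $260\,\epsilon\,\mathsf{opt}(1-\epsilon)$, for any sufficiently small fixed $\epsilon>0$.*

The proof is in Appendix A. The dependence on $\kappa$ is also nearly optimal. With one period and no costs, we have $\mathsf{opt}(\theta)=\theta\,\mathsf{opt}(1)$, and our problem contains assortment optimization under ranking preferences. That problem is NP-hard to approximate within $O(n^{1-\eta})$ for any $\eta>0$ (Aouad et al. 2018). Since $\kappa\le n$, the order $1/\kappa$ cannot be improved to $\kappa^{\eta-1}$ unless $NP\subseteq BPP$.

Lastly, no policy, efficient or not, can improve the exponent of $\epsilon$ relative to the surrogate. The proof is in Appendix B.

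**Theorem 3.4 (Tightness for the Surrogate)** *Let $\epsilon\le1/64$ be such that $1/(2\epsilon)$ is an integer. There is an instance of the basic model with $\kappa=1$, $\mathsf{lp}(1-\epsilon)\ge1/2$ and $\mathsf{opt}(1)\le5200\,\epsilon^2$.*

## 4. Waiting Times under Competition

In this section, we work with an abstract system that has no prices or choice model. Let $\mathcal W$ be a finite set of units. Unit $w$ has a start period $o_w$ and a random deadline $D_w\in\{0,\dots,T\}$. In period $t$, a random set $Z_t\subseteq\mathcal W$ of units is *wanted*, where $w\notin Z_t$ for $t<o_w$. The deadlines and the sets $Z_1,\dots,Z_T$ are mutually independent.

A *selling process* is any random process with the following properties.

- **(P1)** The periods in which unit $w$ is *present* form an interval, possibly empty, that begins at $o_w$ and ends no later than $D_w$.
- **(P2)** If some present unit is wanted in period $t$, then exactly one such unit is sold in period $t$, and it is not present afterwards. Otherwise, nothing is sold.

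A unit *waits through* period $t$ if it is present and not sold in that period. Let $E_{u\tau}$ be the event that unit $u$ waits through period $\tau$ even though it is wanted in some period $t\le\tau$. We write

$$h_{wt}=\mathbb P\{w\in Z_t\},\quad h_{vw,t}=\mathbb P\{v,w\in Z_t\},\quad z_{wt}=\mathbb P\{D_w\ge t\},\quad L_{wt}=\sum_{s<t}h_{ws}.$$

**Theorem 4.1 (Waiting Times)** *Let $0<c\le\rho<1$, $\bar\rho=1-\rho$ and $V_{wt}=\prod_{s<t}(1-\bar\rho\,h_{ws})$. Assume that*

$$\sum_{w\ne v}z_{wt}\,V_{wt}\,e^{cL_{wt}}\,h_{vw,t}\le\frac{\rho c}2\,h_{vt}\qquad\forall\,v,t.\tag{6}$$

*Then, for every selling process, unit $u$ and period $\tau$, we have*

$$\mathbb P\{E_{u\tau}\mid D_u\}\le V_{u,\tau+1}\big(e^{cL_{u,\tau+1}}-1\big).$$

The idea is to trace why $u$ waits. Each customer who wants $u$ must buy a rival unit, and that rival must have waited for her, which needs an explanation in turn. We cannot multiply the probabilities of these waits, because units wanted by the same customers wait for the same reason. We therefore let units flag their rivals at random, at a rate proportional to their overlap. The probability of seeing no flag will cancel the double counting.

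*Proof:* We divide the proof into four steps.

**Step 1: (Flags)** For each unit $w$ and period $t$, introduce a reference exponential clock with rate one. Also introduce, for each $v\ne w$, an exponential clock with rate

$$\gamma_{vw,t}=\frac{\bar\rho\,h_{vw,t}}{1-\bar\rho\,h_{wt}}.$$

All clocks are independent of each other and of everything else, and a clock with rate zero never rings. We say that $v$ *flags* $w$ in period $t$ if its clock rings before the reference clock.

Consider a set $B$ that does not contain $w$, and let $\Gamma=\sum_{v\in B}\gamma_{vw,t}$. With probability $1/(1+\Gamma)$, no member of $B$ flags $w$ in period $t$. With probability $\gamma_{vw,t}/(1+\Gamma)$, unit $v$ is the first member of $B$ to flag $w$ in period $t$, where the order is that of the clocks.

**Step 2: (Witness List)** On the event $E_{u\tau}$, we build a list of distinct units $w_0,w_1,\dots,w_k$. Entry $\ell$ has a last period $\tau_\ell$, and we start with $w_0=u$ and $\tau_0=\tau$. Let

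$$B_{\ell t}=\{w_q:q<\ell,\ \tau_q\ge t\}.$$

We process the entries $q=0,1,\dots$ in order. For entry $q$, we examine the pairs $(t,w)$ with $t\le\tau_q$ in a fixed lexicographic order. Let $\ell$ be the next free position in the list. Unit $w$ is *eligible* if it is not yet listed, it is present in period $t$, and in no period $s<t$ does a member of $B_{\ell s}$ flag it. We append an eligible unit, with parent $q$ and period $t_\ell=t$, in either of two cases.

- **(Sale entry)** Unit $w$ is sold in period $t$, and $w_q\in Z_t$. We set $\tau_\ell=t-1$.
- **(Flag entry)** Unit $w$ is not sold in period $t$, and $w_q$ is the first member of $B_{\ell t}$ to flag $w$ in period $t$. We set $\tau_\ell=t$.

The construction stops when all entries have been processed. Call period $t$ *covered* if $w_\ell\in Z_t$ for some entry $\ell$ with $\tau_\ell\ge t$. We claim that one of $w_1,\dots,w_k$ is sold in every covered period.

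Suppose that entry $\ell$ covers period $t$. By (P1), unit $w_\ell$ is present in period $t$, so some unit $w$ is sold in that period by (P2). We have $w\ne u$, because $t\le\tau$ and $u$ waits through $\tau$. Assume that $w$ is never listed, and consider two cases.

First, suppose that a member of $B_{k+1,s}$ flags $w$ in some period $s<t$. Take the earliest such period $s$ and the first such member $w_q$. The flag implies $h_{ws}>0$, so $s\ge o_w$, and $w$ is present and unsold in period $s$. When entry $q$ examined $(s,w)$, the list was a prefix of the final list and contained $w_q$. Thus, $w$ would have been appended as a flag entry.

Second, suppose that there is no such flag. Then $w$ would have been appended as a sale entry when entry $\ell$ examined $(t,w)$. Both cases give a contradiction, so the claim holds.

The claim has two consequences. On $E_{u\tau}$, some period is covered, so $k\ge1$. Furthermore, if the list has $f$ flag entries, then at most $f$ periods are covered apart from the periods $t_\ell$ of the sale entries.

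**Step 3: (Probability of a List)** Fix a list that the construction can produce, including its parents, periods and kinds of entries. Let $v_\ell$ be the parent unit of entry $\ell$, and let $\Gamma_{\ell t}=\sum_{v\in B_{\ell t}}\gamma_{vw_\ell,t}$. Producing this list requires three events, which are independent of each other and of $D_u$.

The first event is that $D_{w_\ell}\ge t_\ell$ for all $\ell\ge1$. It has probability $\prod_{\ell\ge1}z_{w_\ell t_\ell}$.

The second event is that all flag conditions hold. Different entries use different clocks, so by Step 1, it has probability

$$\prod_{\ell\ge1}\ \prod_{t\le\tau_\ell}\frac1{1+\Gamma_{\ell t}}\ \times\prod_{\ell\text{ flag}}\gamma_{v_\ell w_\ell,t_\ell}.\tag{7}$$

The third event is that $v_\ell,w_\ell\in Z_{t_\ell}$ for each sale entry, and that at most $f$ other periods are covered. Let $\pi_t$ be the probability that the fixed list covers period $t$. The $k-f$ sale entries have distinct periods, and any count $N$ satisfies $\mathbb P\{N\le f\}\le\rho^{-f}\,\mathbb E\{\rho^N\}$. Each of the other periods contributes the factor $1-\bar\rho\,\pi_t$ to this expectation. Since $1-\bar\rho\,\pi_t\ge\rho$, we can include the sale periods in the product at a cost of $1/\rho$ each. The third event thus has probability at most

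$$\rho^{-k}\prod_t(1-\bar\rho\,\pi_t)\ \times\prod_{\ell\text{ sale}}h_{v_\ell w_\ell,t_\ell}.\tag{8}$$

For $\tau_\ell\ge t$, let $\pi_{\ell t}$ be the probability that $w_\ell$ is wanted in period $t$ and no member of $B_{\ell t}$ is. We have $\pi_t=\sum_{\ell:\,\tau_\ell\ge t}\pi_{\ell t}$ and $\pi_{\ell t}\ge h_{w_\ell t}-\sum_{v\in B_{\ell t}}h_{vw_\ell,t}$. Therefore,

$$1-\bar\rho\,\pi_t\le\prod_{\ell:\,\tau_\ell\ge t}(1-\bar\rho\,\pi_{\ell t})\le\prod_{\ell:\,\tau_\ell\ge t}(1-\bar\rho\,h_{w_\ell t})(1+\Gamma_{\ell t}).$$

We substitute this bound into (8) and multiply the three probabilities. Noting that $\Gamma_{0t}=0$, all factors $1+\Gamma_{\ell t}$ cancel against (7). For a flag entry, we also use $V_{w,t+1}\,\gamma_{vw,t}=\bar\rho\,V_{wt}\,h_{vw,t}$. Letting $\mu_{vw,t}=z_{wt}V_{wt}h_{vw,t}/\rho$, the probability of producing the list, given $D_u$, is at most

$$V_{u,\tau+1}\prod_{\ell\text{ sale}}\mu_{v_\ell w_\ell,t_\ell}\prod_{\ell\text{ flag}}\bar\rho\,\mu_{v_\ell w_\ell,t_\ell}.\tag{9}$$

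**Step 4: (Summing over Lists)** The parent relation turns a list into a rooted tree. Each non-root node is labeled by its unit, period and kind, and siblings have distinct labels. The tree determines the list, because the list is its breadth-first order with siblings sorted lexicographically. Define the weight of a tree as (9) without the factor $V_{u,\tau+1}$.

Let $F_g(v,s)$ be the total weight of the labeled trees of depth at most $g$ whose root has unit $v$ and last period $s$. Here we only require that siblings have distinct labels, that a child has a different unit from its parent, and that its period is at most the last period of its parent. We show by induction that $F_g(v,s)\le e^{cL_{v,s+1}}$. We have $F_0=1$, and

$$\begin{aligned}
F_{g+1}(v,s)&=\prod_{t\le s}\prod_{w\ne v}\big(1+\mu_{vw,t}F_g(w,t-1)\big)\big(1+\bar\rho\,\mu_{vw,t}F_g(w,t)\big)\\
&\overset{(a)}\le\exp\Big((1+\bar\rho\,e^c)\sum_{t\le s}\sum_{w\ne v}\mu_{vw,t}\,e^{cL_{wt}}\Big)\overset{(b)}\le\exp\Big(c\sum_{t\le s}h_{vt}\Big),
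\end{aligned}$$

where $(a)$ uses the induction assumption and $L_{w,t+1}\le L_{wt}+1$, and $(b)$ uses (6) and $\bar\rho\,e^c\le(1-\rho)\,e^\rho\le1$.

The tree with only a root has weight one, and it does not arise on $E_{u\tau}$. Adding (9) over all other trees gives the result. ■

## 5. Performance of the Policy

We view the policy as a selling process on its potential units. A unit is present when it is held. The set $Z_t$ consists of the marked units, held or not, whose product is considered by the customer in period $t$. It is empty if nobody arrives.

These sets are independent of each other and of the deadlines. Properties (P1) and (P2) hold, and $\mathbb P\{w\in Z_t\}$ equals the quantity $h_{wt}$ in Section 3. In the next lemma, we bound the competition that a unit faces.

**Lemma 5.1 (Load)** *For every unit $v$ and period $t$, we have $\sum_{w\ne v}z_{wt}\,S_{wt}\,h_{vw,t}\le\beta\kappa\,h_{vt}$.*

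*Proof:* For $w\ne v$, we have $h_{vw,t}=\sum_j\lambda_{jt}\,\omega_{vjt}\,\omega_{wjt}\,\mathbb P\{i_v,i_w\in C_j\}$. Let $\xi_{kj}=\sum_{a:\,i_a=k}x_{at}\,\omega_{ajt}$. The constraints in (3) give $\xi_{kj}\le1$ and $\sum_k\xi_{kj}p_{kj}\le1$. By (5) and (2), the sum in the lemma is at most

$$\beta\sum_j\lambda_{jt}\,\omega_{vjt}\sum_k\xi_{kj}\,\mathbb P\{i_v,k\in C_j\}\le\beta\kappa\sum_j\lambda_{jt}\,\omega_{vjt}\,p_{i_vj}=\beta\kappa\,h_{vt}.\qquad■$$

Let $U_{wt}=\prod_{s<t}(1-h_{ws})$ be the probability that $w$ is not wanted before period $t$. The gap $S_{wt}-U_{wt}$ is the slack that we gain by planning for a smaller market. The next lemma shows that it is enough for the effect of competition to fit within this slack.

**Lemma 5.2 (From Waiting Times to Profit)** *Suppose that the input of the policy satisfies $\Pi_a\ge0$ for all $a$, and that*

$$\mathbb P\{E_{u\tau}\mid D_u\}\le(1-\beta)\,(S_{u,\tau+1}-U_{u,\tau+1})\qquad\forall\,u,\tau.\tag{10}$$

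*Then the total expected profit of the policy is at least $\beta(1-\beta)\sum_a\Pi_a$.*

*Proof:* Let $\alpha_u$ be the probability that fewer than $K$ units are held when the turn of unit $u$ comes in period $o_u$. This event depends only on the other deadlines and on earlier periods, so it is independent of $(D_u,Z_{o_u},\dots,Z_T)$. Splitting according to whether $u$ has been wanted, we get

$$\mathbb P\{u\text{ waits through }\tau\mid D_u\}\le\alpha_u\,U_{u,\tau+1}+(1-\beta)(S_{u,\tau+1}-U_{u,\tau+1})\le S_{u,\tau+1}.\tag{11}$$

A unit $w$ can be held in period $t$ only if $D_w\ge t$ and either $t=o_w$ or $w$ waits through $t-1$. By (11) and (5), the expected number of such units is at most $\beta\sum_ax_{at}\le\beta K$. The Markov inequality gives $\alpha_u\ge1-\beta$. Using this bound in the first inequality in (11), we obtain

$$\mathbb P\{u\text{ waits through }\tau\mid D_u\}\le\alpha_u\,S_{u,\tau+1}.\tag{12}$$

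Let $u$ be a unit of option $a$, and condition on $D_u=s>0$. Put $\Delta_t=R_{at}-R_{a,t+1}$ for $t<s$ and $\Delta_s=R_{as}-Q_{as}$. These numbers are nonnegative by (1). The payoff of the unit is

$$R_{ao_a}\,\mathbf 1(u\text{ is ordered})-\sum_{t=o_a}^s\Delta_t\,\mathbf 1(u\text{ waits through }t).\tag{13}$$

By (12) and $S_{at}-S_{a,t+1}=\theta h_{at}S_{at}$, its conditional expectation is at least

$$\alpha_u\Big(R_{ao_a}-\sum_{t=o_a}^s\Delta_t\,S_{a,t+1}\Big)=\alpha_u\Big(\sum_{t=o_a}^s\theta R_{at}h_{at}S_{at}+Q_{as}S_{a,s+1}\Big).$$

We average over the deadline, using (5) and $h_{at}x_{at}=\sum_j\lambda_{jt}y_{ajt}$. The expected payoff of $u$ is at least $\alpha_u\beta\,\Pi_a/K\ge(1-\beta)\beta\,\Pi_a/K$. Adding over the $K$ units of each option gives the result. ■

We use the following inequality in the proofs below:

$$(1-y)\,e^x\le1-y+x\qquad\text{for }0\le x\le y\le1.\tag{14}$$

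It holds because $1-y\le(1-y+x)(1-x)\le(1-y+x)\,e^{-x}$.

**Proof of Theorem 3.2:**

Take $\rho=\epsilon/2$ and $c=(1-\beta)\,\epsilon/2$. Applying (14) in each period gives $V_{wt}\,e^{\epsilon L_{wt}/2}\le S_{wt}$. Our choice of $\beta$ satisfies $\beta\kappa=(1-\beta)\,\epsilon^2/8=\rho c/2$, so Lemma 5.1 implies (6). Dropping the subscripts $u,\tau+1$, Theorem 4.1 yields

$$\mathbb P\{E_{u\tau}\mid D_u\}\le V(e^{cL}-1)\overset{(a)}\le(1-\beta)\,V(e^{\epsilon L/2}-1)\overset{(b)}\le(1-\beta)(S-U),$$

where $(a)$ is by convexity, and $(b)$ uses $Ve^{\epsilon L/2}\le S$ and $V\ge U$. By Lemma 5.2, the policy earns at least $\beta(1-\beta)\,\mathsf{lp}(1-\epsilon)$. Lastly, we have

$$\beta(1-\beta)=\frac{8\kappa\,\epsilon^2}{(8\kappa+\epsilon^2)^2}\ge\frac{8\kappa\,\epsilon^2}{(8\kappa+1)^2}\ge\frac{\epsilon^2}{8\kappa+3},$$

and Lemma 3.1 completes the proof. ■

The proof also covers a form of the adversarial misidentification that Bai et al. (2025) ask about. Suppose that each arriving customer is controlled by an adversary, independently with a known probability $\zeta<1$. The adversary chooses the type that the firm sees and decides what, if anything, to buy. It observes only the past offers and purchases and the current offer.

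We compute the policy for the arrival probabilities $(1-\zeta)\lambda_{jt}$ and set $Z_t=\varnothing$ in the adversarial periods. We treat an adversarial purchase as ending the presence of a unit without a sale in the sense of Section 4. Then (P1) and (P2) still hold, and (13) is a lower bound on the payoff. The guarantee therefore holds against $\mathsf{opt}((1-\zeta)(1-\epsilon))$.

## 6. Guarantees for Bounded Margins and for Revenue

When margins are bounded away from zero, a unit does not need an extremely small probability of going unsold. In this case, we can match the order of $\epsilon$ in Theorem 3.3.

**Theorem 6.1 (Bounded Margins)** *Consider the basic model with $\sum_j\lambda_{jt}\le1/2$ for all $t$ and $\sigma_i\le(1-\delta)\,r_i$ for all $i$, where $\delta\in(0,1]$. Let $\Lambda=1+2\ln(2/\delta)$. For any $\epsilon\in(0,1/2]$, an efficient policy earns at least*

$$\frac{\epsilon}{288\,\kappa\Lambda}\,\mathsf{opt}(1-\epsilon).$$

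*Proof:* If $\epsilon\ge3/\Lambda$, then Theorem 3.2 suffices, so assume that $\epsilon<3/\Lambda$. Take an optimal solution to (3) with $\theta=1-\epsilon$. Keep the initial quantities, but set $\omega_{ajt}=0$ from the first period in which $S_{at}\le\delta/2$. The resulting solution is feasible, since sales only decrease and inventories never exceed their initial values.

A product affected by this change earns at least $r_i-\sigma_i-\delta r_i/2\ge(r_i-\sigma_i)/2$ per unit stocked. It earned at most $r_i-\sigma_i$ before. Thus, every contribution $\Pi_a$ keeps at least half of its value.

In the new solution, a period with $h_{at}>0$ has $\delta/2<S_{at}\le e^{-\theta L_{at}}$, so $L_{a,T+1}\le\Lambda$. We run the policy on this solution with $\beta=\epsilon/(72\kappa\Lambda)$, and we take $\rho=1/(2\Lambda)$ and $c=\epsilon/6\le\rho$.

Since $h_{wt}\le1/2$, we have $V_{wt}\le U_{wt}\,e^{2\rho L_{wt}}\le3U_{wt}$. By (14), we also have $U_{wt}\,e^{\epsilon L_{wt}}\le S_{wt}$. Hence $V_{wt}\,e^{cL_{wt}}\le3S_{wt}$, and (6) follows from Lemma 5.1 because $3\beta\kappa=\rho c/2$. Theorem 4.1 and convexity give

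$$\mathbb P\{E_{u\tau}\mid D_u\}\le3U\,(e^{\epsilon L/6}-1)\le\tfrac12\,U\,(e^{\epsilon L}-1)\le(1-\beta)(S-U).$$

By Lemma 5.2, the policy earns at least $\frac12\beta(1-\beta)\,\mathsf{lp}(1-\epsilon)\ge\frac14\beta\,\mathsf{opt}(1-\epsilon)$. ■

The instances in Theorem 3.3 satisfy these assumptions with $\delta=1/2$. Thus, under the multinomial logit model and for fixed $\delta\le1/2$, the best efficiently attainable fraction in this setting is $\Theta(\epsilon)$, unless $NP\subseteq BPP$.

We now turn to revenue, where we can dispense with the smaller market.

**Theorem 6.2 (Revenue with Replenishment)** *Consider the general model with $R_{at}\ge0$ and $Q_{at}=0$.*

*(a) If discarding is always allowed, then an efficient policy earns at least $\frac4{27(8\kappa+3)}\,\mathsf{opt}(1)$.*

*(b) Suppose that orders can be placed in at most $H$ periods and that $\sum_j\lambda_{jt}\le1/2$ for all $t$. Then, under any discarding rules, an efficient policy earns at least $\frac{1}{80\,(8\kappa+3)\ln^2(4H)}\,\mathsf{opt}(1)$.*

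*Proof:* Take an optimal solution to (3) with $\theta=1$. For (a), adding $(1-\theta)\sum_j\lambda_{jt}y_{ajt}$ to $d_{at}$ shows that $\mathsf{lp}(\theta)\ge\theta\,\mathsf{lp}(1)$. We then use Theorem 3.2 with $\epsilon=2/3$.

For (b), let $\epsilon=1/(2\ln(4H))$ and $\theta=1-\epsilon\ge1/2$. By Theorem 3.2, it is enough to show that $\mathsf{lp}(\theta)\ge\mathsf{lp}(1)/20$.

Compute $\omega_{ajt}$, $h_{at}$ and $U_{at}$ from the optimal solution, and put $G_{at}=x_{at}/U_{at}$. The flow constraint gives $d_{at}=(G_{at}-G_{a,t+1})\,U_{a,t+1}$, so $G_{at}$ is nonincreasing for $t\ge o_a$. Let $t_a$ be the first period in $[o_a,e_a]$ with $U_{at}\le1/(2H)$, or $e_a+1$ if there is none.

Set $\omega_{ajt}=0$ for $t\ge t_a$, and compute $S_{at}$ from these probabilities and $\theta$. Define

$$x'_{at}=G_{at}S_{at},\qquad y'_{ajt}=p_{ajt}\,\omega_{ajt}\,x'_{at},\qquad d'_{at}=(G_{at}-G_{a,t+1})\,S_{a,t+1}.$$

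This solution satisfies the flow constraints for $\theta$, the availability constraints and the discarding rules.

For $t\le t_a$, we have $U_{at}\ge1/(4H)$ and hence $L_{at}\le\ln(4H)$. It follows that $U_{at}\le S_{at}\le e^{2\epsilon L_{at}}U_{at}\le3U_{at}$. For $t_a<t\le e_a$, we have $S_{at}=S_{at_a}\le3/(2H)$. Therefore,

$$y'_{ajt}\le3y_{ajt},\qquad\sum_ax'_{at}\le3\sum_ax_{at}+\frac3{2H}\sum_ax_{ao_a}\le5K,$$

where we use $\sum_ax_{ao_a}\le HK$. One fifth of the new solution is thus feasible.

It remains to compare the objectives. If $t_a\le e_a$, then the original sales of option $a$ from period $t_a$ onward are at most $x_{at_a}\le G_{at_a}/2$. Its earlier sales are $\sum_{t<t_a}G_{at}(U_{at}-U_{a,t+1})\ge G_{at_a}/2$. Since $R_{at}$ is nonnegative and nonincreasing, every option earns at least half of its revenue before $t_a$. In those periods, $y'_{ajt}\ge y_{ajt}$. We obtain $\mathsf{lp}(\theta)\ge\frac\theta{10}\,\mathsf{lp}(1)\ge\frac1{20}\,\mathsf{lp}(1)$. ■

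## 7. Conclusions

Profit maximization with coordinated replenishment and customization is essentially inapproximable in the worst case. For choice models with a bounded interference index, we showed that it admits a constant fraction against a market that is smaller by any fixed percentage, regardless of the margins.

Several questions remain. First, with unrestricted margins, the best efficiently attainable fraction lies between order $\epsilon^2$ and order $\epsilon$. We do not close this gap, and Theorem 3.4 shows that a better algorithmic guarantee needs a stronger upper bound than (3). Second, the interference index can be large under the Markov chain and nested logit models, which may call for other methods. Third, our payoffs are additive over units, so fixed ordering costs and case packs are outside our analysis, as is demand that is correlated across periods.

## Appendix A: Computational Complexity

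We prove Theorem 3.3 by a reduction from set packing. We are given $n$ sets of size $k$ in a universe of $m$ elements, and $P^*$ is the largest number of pairwise disjoint sets. We use two known results.

- Maximum independent set on $n$ vertices is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$ (Zuckerman 2007). It is a special case of set packing with $k=n$: represent each vertex by its incident edges, padded with private elements.
- For every sufficiently large fixed $k$, set packing cannot be approximated within $k/13$ unless $NP\subseteq BPP$ (Lee et al. 2024, Theorem 1.1). Their gap reduction also excludes randomized algorithms.

Create a product for each set and a customer type for each element. Let $T=1$, $K=n$, $\lambda_{j1}=1/(2m)$, $r_i=2m$ and $\sigma_i=k-1$. The preference weight $v_{ij}$ is $4k-1$ if set $i$ contains element $j$, and zero otherwise.

If $0\le\epsilon\le1/(4k)$, then stocking one unit of each set in an optimal packing gives

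$$\mathsf{opt}(1-\epsilon)\ge P^*\Big((1-\epsilon)\,k\Big(1-\frac1{4k}\Big)-(k-1)\Big)\ge\frac{P^*}2.$$

Conversely, stocking a family $\mathcal F$ of sets earns at most $|\bigcup\mathcal F|-(k-1)|\mathcal F|$ in the actual market. Removing a set that meets another member of $\mathcal F$ shrinks the union by at most $k-1$, so it does not decrease this expression. Repeating this step yields a packing whose size is at least the expected profit of the stock.

Thus, an algorithm that guarantees $\gamma\,\mathsf{opt}(1-\epsilon)$ yields a packing with expected size at least $\gamma P^*/2$. The size never exceeds $P^*$, so $O(1/\gamma)$ independent runs give a packing of size at least $\gamma P^*/4$ with probability at least $2/3$.

Taking $\epsilon=0$ and $\gamma=n^{\eta-1}$ proves (a). For (b), take $k=\lfloor1/(4\epsilon)\rfloor\ge1/(5\epsilon)$ and $\gamma=260\,\epsilon$, so that $\gamma/4\ge13/k$. ■

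## Appendix B: Tightness for the Surrogate

We prove Theorem 3.4. Consider a complete binary tree with its leaves at level $0$ and its root at level $J$, where $J$ is a perfect square to be chosen large. Each leaf holds $N=1/(2\epsilon)$ products, so $n=N2^J$. Set $K=n$, $r_i=1$ and $\sigma_i=1-1/n$.

The horizon begins with one period for each product. In this period, a customer who considers only that product arrives with probability $1-\epsilon$. Next comes one period for each node, in increasing order of level. In this period, a customer who considers exactly the products below the node arrives with probability $\lambda=\frac12+\epsilon$. Consideration sets are deterministic, so $\kappa=1$. Stocking $k$ units earns $k/n$ minus the expected number of unsold units.

**Value of the Surrogate:** With $\theta=1-\epsilon$, stock one unit of each product and set $y_{ajt}=p_{ajt}x_{at}$. At most $2\epsilon$ of each unit remains after the period of its product. Since $\theta\lambda\ge1/2$, the inventory reaching a node at level $\ell$ is at most $N2^\ell\cdot2\epsilon\cdot2^{-\ell}=1$. The solution is therefore feasible and leaves at most $1/2$ unsold, so $\mathsf{lp}(1-\epsilon)\ge1/2$.

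**Value of the Optimal Policy:** It is enough to show that any feasible stock of at least $5200\,\epsilon^2n$ units leaves at least one unit unsold in expectation, since its profit is then nonpositive.

Let $X_v$ be the number of units below node $v$ that remain after its period when everything is always offered. We have $X_v=(Y_v-I_v)^+$, where $Y_v$ is the inventory reaching the node and $I_v$ indicates an arrival. By induction over the levels, every policy leaves at least $X_v$ units below $v$.

Assume for a contradiction that $\mathbb E\{X_{\rm root}\}<1$. Let $X^{(\ell)}$ denote $X_v$ at a uniformly random node of level $\ell$. Since $\mathbb E\{X^{(\ell+1)}\}\ge2\,\mathbb E\{X^{(\ell)}\}-1$, we have $\mathbb E\{X^{(\ell)}\}<1$ at every level. With $s=1/(32\epsilon)$, we derive conflicting bounds on $\mathbb E\{s^{X^{(\ell)}}\}$.

*Upper bound.* The map $x\mapsto(x-I)^+$ is superadditive on the nonnegative integers. Applying this fact over $g$ levels gives, for every integer $q\ge0$,

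$$1>\mathbb E\{X^{(\ell+g)}\}\ge2^g\,\mathbb P\{X^{(\ell)}>q\}\,\mathbb P\{\mathrm{Bin}(g,\lambda)=q\}.$$

With $g=q/\epsilon$, we have

$$2^g\,\mathbb P\{\mathrm{Bin}(g,\lambda)=q\}=\binom gq(1+2\epsilon)^q(1-2\epsilon)^{g-q}\ge\epsilon^{-q}(1-2\epsilon)^{q/\epsilon}\ge(16\epsilon)^{-q}.$$

Therefore,

$$\mathbb P\{X^{(\ell)}>q\}\le(16\epsilon)^q\qquad\text{for integers }0\le q\le\epsilon(J-\ell).\tag{15}$$

Each product is considered by at most $J+2$ customers, so none has more than $J+2$ units under our assumption. A leaf that has a product with more than $\sqrt J+2$ units satisfies $X_v>\sqrt J$ surely. For large $J$, (15) shows that such leaves hold at most $(J+2)\,4^{-\sqrt J}\,n\le2600\,\epsilon^2n$ units in total. We remove their stock. At least $2600\,\epsilon^2n$ units remain, and (15) still holds because each $X_v$ can only decrease.

We now have $X^{(\ell)}\le N2^\ell(\sqrt J+2)$, which is at most $\epsilon(J-\ell)$ for fixed $\ell$ and large $J$. In this case, (15) gives

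$$\mathbb E\{s^{X^{(\ell)}}\}\le1+\sum_{q\ge0}s^{q+1}(16\epsilon)^q=1+2s.\tag{16}$$

*Lower bound.* Let $\psi_\ell$ be the average of $\ln\mathbb E\{s^{X_v}\}$ over the nodes at level $\ell$. Define $\Phi(x)=\ln(\lambda+(1-\lambda)\,e^x)$. This function is convex and increasing, with $\Phi(0)=0$ and $\Phi(x)\ge x/4$ for $x\ge0$. Conditioning on the arrival at node $v$ gives $\ln\mathbb E\{s^{X_v}\}\ge\Phi(\ln\mathbb E\{s^{Y_v}\})$. By the independence of the two subtrees and the Jensen inequality, we get $\psi_{\ell+1}\ge\Phi(2\psi_\ell)$.

At a leaf $v$, a product with $k\ge1$ units adds $\ln\big(s^{k-1}(1+\epsilon(s-1))\big)$ to $\ln\mathbb E\{s^{Y_v}\}$. Since $\epsilon(s-1)\ge1/64$, this amount is at least $k/65$. A leaf holds at least $1300\,\epsilon$ units on average, so $\psi_0\ge1300\,\epsilon/(4\cdot65)=5\epsilon$.

For $x>0$, we have $\Phi(2x)>x$ exactly when $e^x>(1+2\epsilon)/(1-2\epsilon)$, which holds at $x=5\epsilon$. By convexity, $\Phi(2x)/x$ is nondecreasing. Hence $\psi_\ell\ge5\epsilon\,\chi^\ell$, where $\chi=\Phi(10\epsilon)/(5\epsilon)>1$ depends only on $\epsilon$.

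Choose $\ell$ with $5\epsilon\,\chi^\ell>\ln(1+2s)$, and then choose $J$ large. The Jensen inequality and (16) give $\psi_\ell\le\ln(1+2s)$, which is a contradiction. ■
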